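# Branching Programs Cannot Simulate Formulas in Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A formula made of AND, OR and NOT gates can be turned into a branching program of the same size, but does this remain true, up to a constant factor, once XOR gates are allowed? A series of simulations has lowered the cost for formulas of size $L$ to $O(L^{1+\epsilon})$ for every $\epsilon>0$, leaving open whether $O(L)$ is possible. We prove that it is not. The complete binary tree with alternating levels of OR and XOR gates is a formula of size $n$ on $n$ variables, and every deterministic branching program for it has $\Omega(n\log n/\log\log n)$ nodes. There is no restriction on the width of the program, its reading order, or the number of times it reads a variable. The proof also shows that a family of tree shapes can be evaluated with a bounded number of nodes per leaf exactly when its memory rank, in the sense of Yehudai, Amsel and Bruna, is bounded.

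## 1 Introduction

Formula size and branching program size are two of the basic measures of the complexity of a Boolean function. The first corresponds to parallel time and the second to memory. The cost of converting a formula into a branching program therefore measures how much a sequential machine must remember in order to evaluate a nested expression.

Two examples show where this cost comes from.

- *To evaluate $g\lor h$,* evaluate $g$, and continue to $h$ only if the result is $0$. Nothing has to be remembered while working on $h$.
- *To evaluate $g\oplus h$,* evaluate $g$ and remember the result while working on $h$. This takes two copies of the program for $h$.

The first rule and its dual give a program with $L$ nodes for every formula with $L$ leaves over $\{\land,\lor,\neg\}$. The second suggests that XOR gates cause a polynomial loss. Surprisingly, they do not. By reading variables repeatedly, a program can evaluate any formula with binary gates using $O(L^{1+\epsilon})$ nodes (Cleve, 1991; Giel, 2001). The remaining question is whether any loss is necessary:

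> *Does every formula of size $L$ over the full binary basis have a branching program of size $O(L)$?*

To our knowledge, superlinear lower bounds for this conversion were known only for restricted programs (Table 1). We answer the question in the negative.

**Table 1.** The cost of converting a formula of size $L$ with arbitrary binary gates. Here $\beta=\log_4(3+\sqrt5)\approx1.194$.

| Programs | Bound | Source |
|---|---|---|
| Read-once, fixed order | $\Theta(L^\beta)$ for read-once formulas | Sauerhoff et al. (2000) |
| Width-5 permutation programs | superlinear | Cai and Lipton (1994) |
| Unrestricted | $O(L^\beta)$ | Sauerhoff et al. (1999) |
| Unrestricted | $O(L^{1+\epsilon})$ | Giel (2001) |
| **Unrestricted** | $\Omega(L\log L/\log\log L)$ | **Theorem 4.1** |

Our result has a parallel in the analysis of recurrent networks on tree-structured questions by Yehudai, Amsel and Bruna (2025). They identify two costs. If the input order separates siblings, the network must solve a hard communication problem. Even in the best order, it must pay for each level of a complete binary subtree, whose height is the *memory rank* of the tree. We show that a version of this dilemma survives when the machine may choose its order adaptively and reread its input. Our contributions are as follows:

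1. In Section 4, we prove that an explicit read-once formula on $n$ variables requires branching programs of size $\Omega(n\log n/\log\log n)$ (Theorem 4.1).
2. In Section 4.2, we extend the bound to the alternating AND/XOR tree (Corollary 4.3) and determine which sets of binary gates admit a linear simulation (Corollary 4.4).
3. In Section 5, we prove that the number of nodes needed per leaf is bounded on a family of trees if and only if the memory rank is bounded (Theorem 5.2).

## 2 Related Work

**Simulating formulas.** Barrington (1989) simulated balanced formulas by programs of constant width and quadratic length. Cai and Lipton (1994) lowered the exponent to about $1.811$, and Cleve (1991) lowered it to $1+\epsilon$. For formulas of arbitrary shape over the full binary basis, Sauerhoff, Wegener and Werchner (1999) obtained size $1.360L^\beta$, and Giel (2001) obtained $O(L^{1+\epsilon})$.

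**Lower bounds for unrestricted programs.** The method of Nečiporuk (1966) gives nearly quadratic bounds, but it cannot answer our question. It counts subfunctions, and the same count bounds formula size from below. Pudlák (1984) and Babai, Pudlák, Rödl and Szemerédi (1990) proved superlinear bounds for majority, the latter of order $n\log n/\log\log n$. These give no separation either, since majority needs formulas of size $\Omega(n\log n)$ (Fischer, Meyer and Paterson, 1982).

We borrow two devices from this literature. One is to retain only variables whose nodes are arranged in the same way, as in the work of Pudlák and of Babai et al. The other is to cut the program into intervals and apply a communication bound, as in Alon and Maass (1988).

**Memory for evaluating trees.** In the tree evaluation problem of Cook et al. (2012), the gates are part of the input and the alphabet is large. Here the gates are fixed and all values are bits.

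Section 5 builds on the work of Yehudai et al. (2025). Their memory rank is the Horton–Strahler number, familiar from register allocation (Sethi and Ullman, 1970). Their Theorem 5.2, like our Lemma A.2, gives the two members of each sibling pair to different players. From their Theorem 5.5 we take the idea of isolating a subtree by making all other nodes pass values upward, which we use in Appendix B. Our setting differs in three ways: (i) there is no fixed input order, (ii) variables can be read many times, and (iii) there is no bound on the memory at any given moment. We therefore need a different argument. The proofs below are self-contained.

## 3 Problem Formulation and Preliminaries

**Notation.** We write $[q]=\{1,\dots,q\}$. Logarithms are in base $2$.

### 3.1 Formulas

A formula is a rooted binary tree with a variable or constant at each leaf and a Boolean function of two arguments at each inner node. Its **size** is its number of leaves. It is **read-once** if no variable occurs twice.

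**Definition 3.1.** The **alternating formula** $F_0$ is a single variable. For $h\ge1$,
$$F_h=\big(F_{h-1}^{(1)}\oplus F_{h-1}^{(2)}\big)\lor\big(F_{h-1}^{(3)}\oplus F_{h-1}^{(4)}\big),$$
where the four copies use disjoint sets of variables. A copy of $F_h$ inside $F_d$ is an **$h$-block**. For $h\geq1$, the two arguments of its top gate are its **halves**.

Thus $F_d$ is read-once and has size $n=4^d$. The value $0$ is neutral for both $\lor$ and $\oplus$. If we set all variables outside a set $Z$ to $0$, the only gates that remain are the lowest common ancestors of pairs in $Z$.

### 3.2 Branching programs

A **branching program** is a directed acyclic graph with a start node and two sinks, labeled $0$ and $1$. Every other node is labeled by a variable and has a $0$-successor and a $1$-successor. An input determines a path from the start node, and the output is the label of the sink it reaches.

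The **size** of a program is its number of non-sink nodes, and $\mathrm{BP}(f)$ is the least size of a program for $f$. The **multiplicity** of a variable is the number of nodes it labels. If some variables are fixed to constants, we can bypass their nodes without increasing any multiplicity.

## 4 Linear Size is Not Sufficient

We first give the lower bound for the alternating formula, and then transfer it to other gates.

### 4.1 The alternating formula needs superlinear programs

**Theorem 4.1.** *For $n=4^d$, we have $\mathrm{BP}(F_d)=\Omega(n\log n/\log\log n)$.*

This follows from a stronger statement, which shows that most variables must have large multiplicity.

**Theorem 4.2.** *Let $D\ge2^{10}$ be an integer. Suppose that a branching program computes $F_d$ and that at least half of the variables have multiplicity at most $D/4$. Then $(4/3)^d\le D^{13D}$.*

Both proofs are in Appendix A. We describe the idea here.

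Consider inputs with few ones. Between two readings of a one, the program follows $0$-edges, and these edges form a forest. For each variable we mark its nodes, their $1$-successors, and the places where the $0$-paths from these nodes merge. This gives at most $D$ *landmarks*. We keep a large set of variables whose landmarks form the same pattern, and we cut a topological order of the program into *windows*.

Now take many more blocks than there are windows, all joined by XOR gates, and choose one variable from each half of each block. The restricted formula is
$$\bigoplus_\ell(x_\ell\lor y_\ell).$$
This function is hard for two players who hold the $x_\ell$ and the $y_\ell$ respectively. Suppose that the program treats all the chosen variables of a window alike. Then its progress through that window depends only on how many of them equal $1$, and these counts carry too little information to compute the function.

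There are only two ways for the program to avoid this. Landmarks that used to share a window may become separated when we refine the windows. Alternatively, a new kind of node may line up along a single $0$-path in each window. In either case we pass to a subset of the variables on which the change is permanent. Only $O(D)$ such changes are possible, and each costs a factor $D^{O(1)}$ in the number of variables available per block.

If there are too few blocks with both halves well populated, we instead move down one level of the formula. The number of available variables per block falls by a factor of $3$, while the size of a block falls by a factor of $4$. Comparing these rates over $d$ levels gives $(4/3)^d\le D^{O(D)}$.

### 4.2 Other gates

Let $G_0$ be a variable, and let $G_h=(G^{(1)}_{h-1}\land G^{(2)}_{h-1})\oplus(G^{(3)}_{h-1}\land G^{(4)}_{h-1})$ on disjoint sets of variables.

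**Corollary 4.3.** *For $n=4^h$, we have $\mathrm{BP}(G_h)=\Omega(n\log n/\log\log n)$.*

Ten binary gates depend on both of their arguments. Eight are of *AND type*, meaning that they equal AND up to negations of the inputs and output. The other two, XOR and its negation, are of *XOR type*.

**Corollary 4.4.** *Let $\mathcal B$ be a set of binary gates. Formulas of size $L$ over $\mathcal B$ have branching programs of size $O(L)$ if and only if $\mathcal B$ does not contain gates of both types.*

The proofs are in Appendix A.6.

## 5 Memory Rank Determines When the Overhead is Bounded

We next ask which tree shapes are responsible for the loss.

**Definition 5.1** (Yehudai et al., 2025). The **memory rank** of a leaf is $0$. A node whose two children have ranks $a\ge b$ has rank $\max(a,b+1)$. The rank $\mathrm{mr}(T)$ of a full binary tree $T$ is the rank of its root.

Let $\mu(T)$ be the least $C$ such that every read-once formula of shape $T$ has a branching program in which all multiplicities are at most $C$.

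**Theorem 5.2.** *There is a constant $c>0$ such that every full binary tree $T$ with $\mathrm{mr}(T)\ge2$ satisfies*
$$c\,\frac{\mathrm{mr}(T)}{\log\mathrm{mr}(T)}\le\mu(T)\le2^{\mathrm{mr}(T)}.$$
*In particular, $\mu$ is bounded on a family of trees if and only if the memory rank is bounded.*

The proof is in Appendix B. The upper bound is the standard procedure of evaluating the child of larger rank first, and it reads each variable at most once. The lower bound is the new part. Rereading and adaptivity can reduce the overhead substantially, but they cannot make an unbounded overhead bounded.

## 6 Discussion and Future Work

We have shown that branching program size is not linear in formula size over the full binary basis. Together with Giel's simulation, this places the worst-case cost between $\Omega(L\log L/\log\log L)$ and $L^{1+o(1)}$.

We do not determine the exact cost. In particular, we do not know whether $L\cdot\mathrm{polylog}(L)$ nodes always suffice. A second question is whether a similar lower bound holds for acyclic nondeterministic programs. Our argument uses the fact that the $0$-edges form a forest, which fails in that model.

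## Appendix A: Proofs from Section 4

In A.1–A.4, fix a program and an integer $D$ as in Theorem 4.2.

### A.1 Landmarks and frames

Add an auxiliary node $\omega$ and declare it the $0$-successor of both sinks. Computations still stop at the sinks. Fix a topological order of the nodes, with $\omega$ last.

The **ray** of a node $u$ is the path from $u$ to $\omega$ along $0$-edges, including $u$. The $0$-edges form a tree rooted at $\omega$. The rays of two nodes therefore coincide from their first common node onward. We call this node their **junction**. It is their lowest common ancestor in that tree.

Let $x$ be a variable of multiplicity at most $D/4$. Its multiplicity is positive, since $F_d$ depends on $x$. The **landmarks** of $x$ are the nodes labeled $x$, their $1$-successors, and the junctions of pairs of these nodes. In a rooted tree, any $b$ nodes together with their pairwise lowest common ancestors form a set of at most $2b-1$ nodes that is closed under taking lowest common ancestors. Hence $x$ has at most $D$ landmarks, and the junction of any two of them is again a landmark of $x$. List them in order as
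$$p_1(x)<\dots<p_q(x).$$

The **type** of $x$ consists of $q$ and two partial maps $\sigma,\pi$ on $[q]$:

- $\sigma(j)$ is defined exactly when $p_j(x)$ is labeled $x$, and then $p_{\sigma(j)}(x)$ is its $1$-successor.
- $\pi(i)$ is the index of the first landmark of $x$ after $p_i(x)$ on the ray of $p_i(x)$, if there is one.

Each value of $\sigma$ or $\pi$ is a larger index or is undefined, so it has at most $q$ possibilities. There are thus at most $\sum_{q\le D}q^{2q}\le D^{2D+1}$ types. Fix a set $X$ of variables of multiplicity at most $D/4$, all of the same type, with
$$|X|\ge\frac{4^d}{2D^{2D+1}}.\tag{1}$$

From now on, $q,\sigma,\pi$ refer to this common type. Let $Q$ be the domain of $\sigma$, so that $|Q|\le D/4$. For $x\in X$, the landmarks of $x$ on the ray of $p_i(x)$ have indices $i,\pi(i),\pi^2(i),\dots$. In particular, the index of the junction of $p_i(x)$ and $p_j(x)$ does not depend on $x$. We denote it by $\mathrm{jn}(i,j)$.

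For $S\subseteq X$, an **$S$-node** is a node labeled by a variable of $S$.

**Definition A.1.** A **frame** is a tuple $(S,\mathcal W,\mathcal I,J)$. Here $S\subseteq X$ and $J\subseteq Q$, while $\mathcal W$ partitions the nodes into intervals called **windows**, and $\mathcal I$ partitions $[q]$ into intervals called **clusters**. We require the following.

- **(F1)** For every $x\in S$ and $I\in\mathcal I$, the landmarks $p_i(x)$ with $i\in I$ lie in one window.
- **(F2)** If $p_i(x)$ and $p_j(y)$ lie in the same window, where $x,y\in S$ may be equal, then $i$ and $j$ lie in the same cluster.
- **(F3)** For every $j\in J$ and $W\in\mathcal W$, the nodes $p_j(x)\in W$ with $x\in S$ all lie on one ray.

The **complexity** of the frame is $|\mathcal I|+|J|$.

The complexity is always at most $5D/4$. Shrinking $S$ preserves all three conditions, and refining $\mathcal W$ preserves (F2) and (F3).

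### A.2 Without conflicts, the program can only count

Let $\mathcal W_1$ and $\mathcal W_2$ be partitions into windows, with $\mathcal W_2$ refining $\mathcal W_1$. Call their windows *coarse* and *fine* respectively. Given $J\subseteq Q$, two distinct variables $x,y\in X$ **conflict** if one of the following holds, possibly after exchanging $x$ and $y$.

- **(C1)** Some fine window contains a node labeled $x$ and a node labeled $y$.
- **(C2)** For some $i\in[q]$ and $j\in Q\setminus J$, the node $p_j(y)$ lies on the ray of $p_i(x)$, and these two nodes lie in the same coarse window.

**Lemma A.2.** *Let $Z=\{x_1,y_1,\dots,x_t,y_t\}\subseteq X$ consist of $2t$ variables, no two of which conflict. Suppose that $(Z,\mathcal W_1,\mathcal I,J)$ and $(Z,\mathcal W_2,\mathcal I,J)$ are frames, and that setting all other variables to $0$ turns $F_d$ into $\bigoplus_{\ell\le t}(x_\ell\lor y_\ell)$. If $n_W$ is the number of $Z$-nodes in $W$, then*
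$$2^t\le\prod_{W\in\mathcal W_1}(n_W+1)^4.$$

*Proof.* We consider only inputs that vanish outside $Z$. A **hit** is a node on the computation path whose variable has value $1$. After a hit, the computation moves to the $1$-successor and follows its ray until it reaches another hit or a sink.

**The behavior inside a window.** Fix a coarse window $W$ with $n_W>0$. Let $Z_W$ be the set of variables of $Z$ that label a node of $W$. By (F1) and (F2), there is a cluster $I$ such that, for every $z\in Z_W$, the landmarks of $z$ in $W$ are exactly the $p_i(z)$ with $i\in I$. They lie in one fine window $W(z)\subseteq W$. Since (C1) never holds, $W(z)$ contains no node labeled by another variable of $Z$. Order $Z_W$ by the positions of these fine windows.

Suppose that $p_j(z)\in W$ is a hit, where $z\in Z_W$ and $j\in I\cap Q$. Put $i=\sigma(j)$. There are three cases.

(a) If $i\notin I$, then $p_i(z)$ lies after $W$, and there are no further hits in $W$.

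(b) Suppose that $i\in I$ and that the sequence $i,\pi(i),\pi^2(i),\dots$ meets $I\cap Q$. Let $j'$ be its first element in $I\cap Q$. The ray of $p_i(z)$ reaches $p_{j'}(z)$ without leaving $W(z)$, so $p_{j'}(z)$ is the next hit.

(c) Suppose that $i\in I$ and that this sequence avoids $I\cap Q$. Inside $W$, the ray of $p_i(z)$ then meets no node labeled by $z$ or by an earlier variable of $Z_W$. Define
$$R=\{j'\in I\cap J:\ \mathrm{jn}(i,j')\in I\}.$$
We claim that for every later variable $z'\in Z_W$ and every $j'\in I\cap Q$, this ray contains $p_{j'}(z')$ if and only if $j'\in R$.

If $j'\notin J$, the ray does not contain $p_{j'}(z')$, since (C2) never holds. If $j'\in J$, then (F3) shows that $p_{j'}(z')$ lies on the ray of $p_{j'}(z)$. It therefore lies on the ray of $p_i(z)$ exactly when the junction $p_{\mathrm{jn}(i,j')}(z)$ is at or before $p_{j'}(z')$. When $\mathrm{jn}(i,j')\in I$, the junction lies in $W(z)$ and is earlier. Otherwise it lies after $W$ and is later. This proves the claim.

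So in case (c), the next hit is $p_{\min R}(z^+)$, where $z^+$ is the next variable of $Z_W$ with value $1$. If $R$ is empty or $z^+$ does not exist, there are no further hits in $W$.

For a fixed $W$, the case that applies, the index $j'$ in (b), and the set $R$ in (c) all depend only on $j$.

**Transcripts.** Write an input as $(a,b)$, where $a$ assigns the $x_\ell$ and $b$ assigns the $y_\ell$. Its **transcript** records, for each coarse window $W$, either that $W$ has no hit, or the following four items:

- the first hit in $W$ and the last hit in $W$;
- the number of $x$-variables of value $1$, and the number of $y$-variables of value $1$, that lie strictly between the variables of these two hits in the order on $Z_W$.

Each window has at most $1+n_W^4\le(n_W+1)^4$ possible records.

Suppose that $(a,b)$ and $(a',b')$ have the same transcript. We show that the computation on $(a,b')$ passes through all recorded hits and reaches the same sink as they do.

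The variables at the recorded hits equal $1$ in both inputs, and hence in $(a,b')$. Next consider a connecting segment of the computation. Such a segment begins at the start node or at the $1$-successor of the last hit of a window, and it ends at the next recorded hit or at a sink. It is an initial part of a ray and is determined by the transcript. All variables read before its endpoint equal $0$ in both inputs, and hence in $(a,b')$. So if the computation on $(a,b')$ reaches the beginning of the segment, it follows the segment to its end.

It remains to get from the first hit of a window $W$ to its last hit. Under $(a,b)$, list the variables of value $1$ in $Z_W$, from the variable of the first hit to that of the last, as $z_0<\dots<z_e$. By the recorded counts, the corresponding list for $(a,b')$ has the same length. Write it as $z'_0<\dots<z'_e$, where $z'_0=z_0$ and $z'_e=z_e$. The rules (a)–(c) depend only on the current index. By induction along the hits, whenever $(a,b)$ hits $p_j(z_g)$ in $W$, the input $(a,b')$ hits $p_j(z'_g)$. In particular, it reaches the recorded last hit.

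**Counting rectangles.** We have shown that the inputs with any given transcript lie in a rectangle $U\times U'$ on which the function is constant. The matrix $H(a,b)=(-1)^{\sum_\ell(a_\ell\lor b_\ell)}$ is the $t$-th tensor power of
$$\begin{pmatrix}1&-1\\-1&-1\end{pmatrix},$$
so its operator norm is $2^{t/2}$. As in Lindsey's lemma,
$$|U||U'|=\big|\mathbf 1_U^\top H\mathbf 1_{U'}\big|\le2^{t/2}\sqrt{|U||U'|},$$
which gives $|U||U'|\le2^t$. The rectangles cover all $4^t$ inputs, so there are at least $2^t$ transcripts. ∎

### A.3 Increasing the complexity of a frame

**Lemma A.3.** *Let $m,s$ be positive integers and let $k=Dm$. Let $(S,\mathcal W,\mathcal I,J)$ be a frame with at most $m$ windows, where $S$ is the disjoint union of sets $A_1,B_1,\dots,A_k,B_k$, each of size $s$. Suppose that for every choice of $x_\ell\in A_\ell$ and $y_\ell\in B_\ell$, setting all other variables to $0$ turns $F_d$ into $\bigoplus_{\ell\le k}(x_\ell\lor y_\ell)$.*

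*Then, for some integer $r\ge1$, there is a frame whose complexity is larger by $r$, which has at most $D^3m$ windows, and whose variable set $S'\subseteq S$ satisfies $|S'|\ge ksD^{-4r}$.*

*Proof.* There are at most $2ks\cdot D/4=Dks/2$ $S$-nodes. We refine the windows twice.

- Obtain $\mathcal W_1$ from $\mathcal W$ by cutting after every $(D^2s)$-th $S$-node. This adds at most $m/2$ windows. So there are at most $2m$ coarse windows, each with at most $D^2s$ $S$-nodes.
- Obtain $\mathcal W_2$ from $\mathcal W_1$ by cutting after every $\lceil s/D\rceil$-th $S$-node. This adds at most $D^2k/2=D^3m/2$ windows. So there are at most $D^3m$ fine windows, each with at most $\lceil s/D\rceil$ $S$-nodes.

Call $x\in S$ **torn** if (F1) fails for $x$ with respect to $\mathcal W_2$.

**Case 1: at least $ks/4$ variables are torn.** For a torn variable $x$, group the indices $i$ according to the fine window that contains $p_i(x)$. This gives a partition of $[q]$ into intervals. It refines $\mathcal I$ by (F2), and the refinement is proper.

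At most $D^r$ refinements of $\mathcal I$ into intervals have exactly $r$ additional clusters. Since $\sum_{r=1}^{q}D^r(2D)^{-r}<1$, there are an $r\ge1$ and a refinement $\mathcal I'$ with $r$ additional clusters that is shared by at least $(ks/4)(2D)^{-r}$ variables. Restrict attention to these variables.

By (F2), every fine window that contains one of their landmarks is associated with a unique old cluster $I$. Assign to it a uniformly random new cluster contained in $I$, independently for different windows. Keep a variable $x$ if, for every $I'\in\mathcal I'$, the fine window containing $\{p_i(x):i\in I'\}$ is assigned $I'$.

Suppose that each old cluster $I$ splits into $r_I+1$ new ones, so that $\sum_Ir_I=r$. The new clusters of $x$ occupy distinct fine windows. Hence $x$ is kept with probability
$$\prod_{I\in\mathcal I}(r_I+1)^{-(r_I+1)}\ge\prod_{I\in\mathcal I}D^{-2r_I}=D^{-2r}.$$
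Some assignment therefore keeps a set $S'$ of size at least $(ks/4)(2D^3)^{-r}\ge ksD^{-4r}$.

The tuple $(S',\mathcal W_2,\mathcal I',J)$ satisfies (F1) by the definition of $\mathcal I'$ and (F2) by the assignment, and it inherits (F3). It is the required frame.

In the remaining cases, fewer than $ks/4$ variables are torn. Let $S_1$ be the set of the other variables of $S$. Both $(S_1,\mathcal W_1,\mathcal I,J)$ and $(S_1,\mathcal W_2,\mathcal I,J)$ are frames. For $j\in Q\setminus J$ and $W\in\mathcal W_1$, let $c_j(W)$ be the largest number of nodes $p_j(y)\in W$, with $y\in S_1$, that lie on one ray.

**Case 2: $\sum_Wc_j(W)\ge ks/D^4$ for some $j\in Q\setminus J$.** For each coarse window $W$, choose a ray attaining $c_j(W)$. Let $S'$ consist of those $y\in S_1$ for which $p_j(y)$ lies on the ray chosen for its window. Then $|S'|=\sum_Wc_j(W)$, and $(S',\mathcal W_1,\mathcal I,J\cup\{j\})$ is the required frame, with $r=1$.

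**Case 3: $\sum_Wc_j(W)<ks/D^4$ for every $j\in Q\setminus J$.** We show that this is impossible. First we count the conflicting pairs in $S_1$.

Each $S$-node shares its fine window with fewer than $s/D$ other $S$-nodes. So the number of pairs satisfying (C1) is at most
$$\frac12\cdot\frac{Dks}{2}\cdot\frac sD=\frac{ks^2}{4}.$$

For (C2), fix $j\in Q\setminus J$ and a coarse window $W$ with $c_j(W)>0$. If $W$ contains a landmark of $x\in S_1$, then by (F2) and (F1) it contains the node $p_j(x)$, which is labeled $x$. There are thus at most $D^2s$ such variables $x$, and at most $D^3s$ pairs $(x,i)$ with $p_i(x)\in W$. The ray of each such landmark contains at most $c_j(W)$ nodes $p_j(y)\in W$ with $y\in S_1$. So the number of pairs satisfying (C2) is at most
$$D^3s\sum_{j\in Q\setminus J}\sum_Wc_j(W)\le D^3s\cdot\frac D4\cdot\frac{ks}{D^4}=\frac{ks^2}{4}.$$

Choose all $x_\ell\in A_\ell$ and $y_\ell\in B_\ell$ uniformly and independently. A given variable is chosen with probability $1/s$, and a given pair with probability at most $1/s^2$. The expected number of chosen torn variables plus chosen conflicting pairs from $S_1$ is therefore less than $3k/4$. Fix a choice for which this number is less than $3k/4$.

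For each chosen torn variable and each chosen conflicting pair, delete one pair $(x_\ell,y_\ell)$ that contains an offending variable. There remain $t>k/4$ pairs, whose variables form a set $Z\subseteq S_1$ without conflicts. Lemma A.2 applies to $Z$.

There are at most $2m$ coarse windows, and $\sum_Wn_W\le2k\cdot D/4=D^2m/2$. The inequality of arithmetic and geometric means gives
$$2^{Dm/4}<2^t\le\prod_W(n_W+1)^4\le\Big(1+\frac{D^2}{4}\Big)^{8m}\le D^{16m}.$$
Hence $D<64\log D$, which is false for $D\ge2^{10}$. ∎

### A.4 Proof of Theorem 4.2

We maintain a height $h$, a frame with variable set $S$, a positive integer $m$ and a real number $V>0$, subject to three invariants.

- **(I1)** If two variables of $S$ lie in different $h$-blocks, their lowest common ancestor in $F_d$ is an XOR gate.
- **(I2)** Every $h$-block that meets $S$ contains at least $V$ variables of $S$.
- **(I3)** The frame has at most $m$ windows, and $|S|\ge16DVm$.

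Initially $h=d$, $S=X$ and $m=1$. The frame has one window, one cluster and $J=\varnothing$. We take $V=|X|/(16D)$. The invariants hold, and (1) gives
$$V\ge4^dD^{-2D-3}.\tag{2}$$

As long as $h\ge1$, call an $h$-block **rich** if each of its halves contains at least $V/4$ variables of $S$. We apply one of two steps.

**Step A: there are fewer than $Dm$ rich blocks.** In each $h$-block, keep only a half that contains the most variables of $S$. This half consists of two $(h-1)$-blocks. Discard each of them that contains fewer than $V/3$ variables of $S$. Set $h'=h-1$, $V'=V/3$ and $m'=m$.

Two surviving $(h-1)$-blocks within the same $h$-block are joined by an XOR gate, so (I1) is preserved. Invariant (I2) holds by construction.

For (I3), consider an $h$-block with $b\ge V$ variables of $S$. If it is not rich, its larger half contains at least $3b/4$ of them. One $(h-1)$-block in this half then contains at least $3b/8\ge V/3$ of them, and it survives. If the block is rich, at least $b/2-2V/3$ variables survive. The total number of survivors is therefore at least
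$$\frac38|S|-\frac{2V}{3}Dm\ge\Big(6-\frac23\Big)DVm=16DV'm'.$$

**Step B: there are at least $Dm$ rich blocks.** Choose $k=Dm$ of them, and put $s=\lceil V/4\rceil$. In the $\ell$-th chosen block, take sets $A_\ell,B_\ell\subseteq S$ of size $s$ from its two halves. Restrict the frame to the union of these sets.

A variable of $A_\ell$ and a variable of $B_\ell$ meet at an OR gate. By (I1), variables in different blocks meet at XOR gates. Since $0$ is neutral for both gates, the hypothesis of Lemma A.3 holds. Take the integer $r$ and the frame on $S'$ that it provides, and set
$$h'=h,\qquad V'=VD^{-8r},\qquad m'=D^3m.$$

Discard the blocks that contain fewer than $V'$ variables of $S'$. Then (I1) and (I2) hold. At most $kV'$ variables are discarded, so the number remaining is at least
$$\frac{kV}{4}D^{-4r}-kV'=DmV'\Big(\frac{D^{4r}}4-1\Big)\ge16DV'm'.$$
This proves (I3).

**Conclusion.** Step A leaves the complexity of the frame unchanged, and Step B increases it by $r\ge1$. The values of $r$ over all applications of Step B therefore sum to at most $5D/4$. It follows that the process reaches $h=0$, after exactly $d$ applications of Step A.

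At that point $S$ is nonempty by (I3), and each block is a single variable, so (I2) gives $V\le1$. On the other hand, (2) and the two update rules give
$$V\ge4^dD^{-2D-3}\cdot3^{-d}\cdot D^{-10D}.$$
Hence $(4/3)^d\le D^{12D+3}\le D^{13D}$. ∎

### A.5 Proof of Theorem 4.1

Let $D=\lfloor d/(32\log d)\rfloor$, and take $d$ large enough that $D\ge2^{10}$. Then
$$13D\log D\le\frac{13}{32}d<d\log\frac43.$$
By Theorem 4.2, in every program for $F_d$ more than half of the variables have multiplicity greater than $D/4$. The program therefore has more than $nD/8$ nodes. Since $d=\frac12\log n$, this is $\Omega(n\log n/\log\log n)$. ∎

### A.6 Proofs of Corollaries 4.3 and 4.4

*Proof of Corollary 4.3.* Every subformula of $G_h$ can be fixed to either constant by assigning its variables. Fixing arguments of $(a\land b)\oplus(a'\land b')$ produces each of the following operations: the identity, negation, XOR and NAND. Moreover, $a\lor b$ is the NAND of $\neg a$ and $\neg b$. So three levels of the recursion for $G$ implement one level of the recursion for $F$. Thus $F_d$ is a restriction of $G_h$ for $d=\lfloor h/3\rfloor$.

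The automorphisms of the underlying tree preserve $G_h$ and act transitively on its variables. Take a program of size $N$ for $G_h$, and apply a uniformly random automorphism to the restriction above. The expected number of nodes labeled by unfixed variables is $N\cdot4^d/4^h$. Every outcome gives a program for a copy of $F_d$, so
$$N\ge4^h\cdot\frac{\mathrm{BP}(F_d)}{4^d}.$$
Theorem 4.1 completes the proof. ∎

*Proof of Corollary 4.4.* If $\mathcal B$ has no gate of XOR type, every formula over $\mathcal B$ can be rewritten over $\{\land,\lor,\neg\}$ without adding leaves. The construction in Section 1 then gives a program of size at most $L$.

If $\mathcal B$ has no gate of AND type, the formula computes an affine function over $\mathbb F_2$ of at most $L$ variables. Two nodes per variable suffice.

If both types are present, an XOR-type gate with a suitable constant computes negation. Each of $\lor$ and $\oplus$ then has a constant-size formula over $\mathcal B$ that uses each argument once. So $F_d$ has a formula of size $O(4^d)$ over $\mathcal B$, and Theorem 4.1 rules out a linear simulation. ∎

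## Appendix B: Proofs from Section 5

*Proof of Theorem 5.2.* We prove the upper bound, for all ranks, by induction on $T$. A leaf needs at most one node. Suppose that the children of the root have ranks $a\ge b$. Take a program for the child of rank $a$, and replace each of its two sinks by a copy of a program for the other child. At a sink of either copy, both arguments of the root gate are known, so the output is determined. All multiplicities are at most
$$\max(2^a,\,2\cdot2^b)=2^{\mathrm{mr}(T)}.$$

For the lower bound, we extract a complete subtree as Yehudai et al. do. Below any node of rank $\rho\ge1$, possibly at the node itself, there is a node whose two children both have rank $\rho-1$. It is found by following children of rank $\rho$ for as long as possible. By induction, $T$ contains a subdivision of the complete binary tree of height $\mathrm{mr}(T)$ whose leaves are leaves of $T$. It therefore contains one of height $2d$, where $d=\lfloor\mathrm{mr}(T)/2\rfloor$.

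Place the gates of $F_d$ at the branching nodes of this subdivision. Place $\lor$ at all other inner nodes of $T$, and distinct variables at all leaves. Setting the leaves outside the subdivision to $0$ turns this formula into $F_d$. Hence $F_d$ has a program with all multiplicities at most $\mu(T)$.

Apply Theorem 4.2 with $D=\max(2^{10},4\mu(T))$. It gives $D\log D\ge d/32$, and so $D=\Omega(\mathrm{mr}(T)/\log\mathrm{mr}(T))$. Since $\mu(T)\ge1$, we have $\mu(T)\ge D/2^{10}$, which proves the lower bound. ∎
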